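# LAMP: The optimal squared penalty for losses with unregularized coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Ferreira, Xavier and Soares showed that, in Constrained Online Convex Optimization (COCO), strongly convex losses allow both the regret and the cumulative squared constraint violation to be $O(\log T)$. The loss in their support vector machine experiment lacks strong convexity in a single coordinate, and for that loss their guarantees are polynomial in $T$. We find the optimal penalty for a fixed loss that is strongly convex in all but $k$ coordinates, under adversarial constraints. For every regret budget between a constant and $T^\alpha$, with $\alpha<1$, it is $\Theta(1)$ if $k=0$, $\Theta(\log\log T)$ if $k=1$, and $\Theta\big((\log T)^{(k-1)/(k+3)}\big)$ if $k\ge2$. The lower bounds apply to all randomized learners, and use only margin constraints from bounded, separable data in dimension $O(\log T)$. The upper bounds do not depend on the number of regularized coordinates, and extend to independent, identically distributed losses.

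## 1 Introduction

In each round $t=1,\dots,T$ of COCO, a learner commits to a point $x_t$ of a convex set $\mathcal K$. It is then shown a convex loss $f_t$ and a convex constraint function $g_t$. Let
$$S_0=\mathcal K,\qquad S_t=\{x\in S_{t-1}:g_t(x)\le0\}.$$
The learner is judged by
$$\mathrm{Regret}_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in S_T}\sum_{t=1}^T f_t(x),\qquad \mathrm{CCV}_{T,2}=\sum_{t=1}^T\big(g_t^+(x_t)\big)^2,$$
where $g^+=\max\{g,0\}$. We call $\mathrm{CCV}_{T,2}$ the penalty, and write $\mathrm{CCV}_{T,1}$ for the same sum without squares.

The CLASP algorithm of Ferreira et al. (2026) has two very different guarantees. Under strong convexity, regret and penalty are both $O(\log T)$. Otherwise they are $O(T^{\max\{\beta,1-\beta\}})$ and $O(T^{1-\beta})$, for a chosen $\beta\in(0,1)$.

The real-data experiment of that paper falls just outside the first case. Its action is a pair $x=(w,b)$, and its loss is $\frac12\|w\|^2$ in every round, so the scalar $b$ is unregularized. This raises the question answered here: how much penalty must a learner pay for each coordinate that the loss leaves unregularized?

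### 1.1 Related Work

**Time-varying losses.** Violations are bounded under the usual assumptions, so upper bounds on $\mathrm{CCV}_{T,1}$ also bound $\mathrm{CCV}_{T,2}$. At regret $O(\sqrt T)$, Sinha and Vaze (2024) obtain $\mathrm{CCV}_{T,1}=O(\sqrt T\log T)$. In fixed dimension, Sarkar and Sinha (2026) obtain $O(\sqrt T)$, and $O(\log T)$ for strongly convex losses. Sarkar and Chakrabartty (2026) make the dependence on the dimension polynomial. Balasundaram et al. (2026a) obtain $O(T^{1/3})$ in the plane. Balasundaram et al. (2026b) prove a lower bound for one particular algorithm, by walking through separated points of a sphere and cutting off a cap at each. We use such a walk when $k\ge2$.

**Fixed losses.** Krishna et al. (2026) study a fixed loss over nested sets, where the learner sees each set before acting and pays for the distance it moves. For general convex losses and general sets, their trade-off is polynomial. Our algorithm borrows two of their ideas: an increase in the constrained optimum is credit that can be spent later, and the learner may wait inside a sublevel set.

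For strongly convex losses in that model, Sarkar and Chakrabartty (2026) show that the optimal movement has order $\sqrt{\log T}$. Their lower bound refines one of Krishna et al. It presents supporting halfspaces of a quadratic for geometrically growing periods, and threatens to stop after any period. Lemma 4 below adapts this argument to learners that may be infeasible. Their construction forces about $\log T$ moves of length about $(\log T)^{-1/2}$, so its sum of *squares* stays bounded. A different geometry is needed for squared penalties.

The case $k=0$ of our result is essentially the classical analysis of the online maximum-margin algorithm (Li and Long, 1999). We include it for comparison.

### 1.2 Contributions

Let $R$ be the regret budget, put $N=\log(T/R)$, and define
$$\psi_0(N)=1,\qquad \psi_1(N)=1+\log N,\qquad \psi_k(N)=N^{\frac{k-1}{k+3}}\quad(k\ge2).$$

- **Lower bounds.** For the loss $\frac12\|w\|^2$ with $k\ge1$ further coordinates, every learner with expected regret at most $R$ pays $\Omega(\psi_k(N))$ in the worst case (Theorem 2). A single unregularized coordinate therefore rules out a bounded, dimension-free penalty. This remains true if the learner is given a strictly feasible point in advance.

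- **Matching upper bounds.** The algorithm LAMP (Lazily Anchored Minimization with a Proximal term) has regret $O(R)$ and penalty $O(\psi_k(N))$, for every fixed loss that is strongly convex in all but $k$ coordinates (Theorem 1). For the loss of the experiment above and any jointly feasible constraints, it replaces the pair $(\sqrt T,\sqrt T)$ by $(1,\log\log T)$. For $k\ge1$, the general bounds in Section 1.1 are all polynomial.

- **A multiscale construction.** The case $k=1$ is critical, because each scale of violation contributes only a constant. We make $\log N$ scales share one bounded path of the regularized coordinates. The scales are kept apart by discarding intervals that lie close to the ends of larger ones. This device is borrowed from the good and bad cubes of Nazarov et al. (2003).

**Relevance to machine learning.** The hard instances are semiparametric support vector machines (Smola et al., 1999), in which a few covariates have unpenalized coefficients. For them, $\mathrm{CCV}_{T,2}$ is the cumulative squared hinge loss. The covariate must be allowed to vary: Section 7 shows that a plain intercept costs only $O(1)$.

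## 2 Preliminaries

Actions are written $x=(w,b)\in\mathbb R^p\times\mathbb R^k$. Norms are Euclidean, and $|A|$ is the volume of $A\subset\mathbb R^k$.

**Strong convexity.** If $x^\circ$ minimizes a $1$-strongly convex function $\varphi$ over a convex set $S$, then
$$\varphi(x)\ge\varphi(x^\circ)+\tfrac12\|x-x^\circ\|^2\qquad(x\in S).\tag{1}$$
For $\varphi=\frac12\|\cdot-u\|^2$, this is the consequence of firm non-expansiveness used to analyze CLASP.

**Centroids.** A closed halfspace that contains the centroid of a convex body contains at least a fraction $1/e$ of its volume (Grünbaum, 1960).

**Assumptions.**

*Assumption 1.* The set $\mathcal K$ is non-empty, compact and convex, with diameter at most $D$.

*Assumption 2.* Every $f_t$ equals one known function $f$, which is $L$-Lipschitz on $\mathcal K$. For some $m>0$, the function $f(w,b)-\frac m2\|w\|^2$ is convex on $\mathcal K$.

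*Assumption 3.* Every $g_t$ is convex and $L$-Lipschitz on $\mathcal K$, and $S_T\ne\emptyset$.

**Normalization for the upper bound.** Put $H=\max\{1,L/(mD)\}$. Translate $\mathcal K$ so that it contains the origin, divide lengths by $D$, divide $f$ by $mD^2$, and subtract its minimum. Then $\mathcal K$ lies in the unit ball, $m=1$, and $0\le f\le H$. Each $g_t$ becomes $LD$-Lipschitz. Sections 3 and 4 use these units.

**Margin instances.** The lower bounds use
$$\mathcal K=\{\|w\|\le3\}\times\{\|b\|\le1\},\qquad f(w,b)=\tfrac12\|w\|^2,\qquad g_t(x)=1-\langle a_t,x\rangle,\tag{2}$$
with $\|a_t\|\le5$ and $S_T\neq\emptyset$. We call such a sequence, fixed before play begins, a *margin instance*. It satisfies the assumptions with $D=7$, $L=5$ and $m=1$.

## 3 The LAMP algorithm

LAMP supplies the missing curvature by tying $b$ to an *anchor* $y\in\mathbb R^k$. Define
$$\ell_t=\min_{S_t}f,\qquad F_t(y)=\min_{(w,b)\in S_t}\Big\{f(w,b)+\tfrac12\|b-y\|^2\Big\}.$$
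The expression in braces is $1$-strongly convex in $(w,b)$, so it has a unique minimizer $X_t(y)$. The anchor is kept in the set
$$A_t=\{y:F_t(y)\le\ell_t+\varepsilon_t\}.$$
The tolerance $\varepsilon_t$ decays with time and is replenished when $\ell_t$ rises.

> **Algorithm 1 (LAMP).** Input: $T$ and $R$ with $1\le R\le T/3$.
>
> Set $N=\log(T/R)$ and $\varepsilon_0=1/N$. Let $y_0$ be the centroid of $A_0$.
>
> For $t=1,\dots,T$:
> 1. Play $x_t=X_{t-1}(y_{t-1})$ and observe $g_t$.
> 2. With $\delta_t=\ell_t-\ell_{t-1}$ and $\rho_t=\frac{t+R-1}{t+R+1}$, set $\varepsilon_t=\min\{1/N,\ \rho_t\varepsilon_{t-1}+\delta_t\}$.
> 3. If $y_{t-1}\in A_t$, set $y_t=y_{t-1}$. Otherwise let $y_t$ be the centroid of $A_t$.

When $k=0$ there is no anchor. Then $F_t=\ell_t$, and LAMP plays the minimizer of $f$ over $S_{t-1}$. Unlike CLASP, the algorithm retains past constraints.

## 4 Bounding $\mathrm{CCV}_{T,2}$ from above

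Three lemmas give the upper bound. The first charges each violation to an increase of $F_t$ at the anchor. The second limits the number of anchors, and the third adds up the increases. All lemmas are proved in the Appendix.

**Lemma 1.** *The functions $F_t$ are convex and differentiable, $F_{t-1}\le F_t$, and $\min F_t=\ell_t\in[0,H]$. Let $b_t^*$ be the $b$-part of a minimizer of $f$ over $S_t$. For every $y$,*
$$\tfrac12\big((\|y\|-1)^+\big)^2\le\tfrac12\|\nabla F_t(y)\|^2\le F_t(y)-\ell_t\le\tfrac12\|y-b_t^*\|^2.\tag{3}$$
*Moreover,*
$$\big(g_t^+(x_t)\big)^2\le2L^2D^2\big(F_t(y_{t-1})-F_{t-1}(y_{t-1})\big).\tag{4}$$

**Lemma 2.** *The anchor moves at most $60kHN$ times.*

**Lemma 3.** *For a constant $C$ depending only on $k$ and $H$,*
$$\sum_{t=1}^T\big(F_t(y_{t-1})-F_{t-1}(y_{t-1})\big)\le C\,\psi_k(N).$$

## 5 Bounding $\mathrm{CCV}_{T,2}$ from below

We now work in the setting (2). The adversary proceeds in stages. In each stage it repeats a *lure*, a constraint under which the loss can be lowered slightly by moving $b$ in a certain direction. At a random time it then presents a *test*, which is violated by any learner that has followed the lure.

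Stage $j\in\{1,\dots,J\}$ is described by:

- a point $\xi_j=(w_j,b_j)\in\mathcal K$ with $\|w_j\|\ge2$;
- vectors $u_j\in\mathbb R^p$ and $v_j\in\mathbb R^k$ of norm at most $1$;
- numbers $0<h_j\le1$ and $0<\tau_j\le h_j^2/2000$, and an integer $\omega_j\ge1$.

Its lure and test are the affine functions
$$
\begin{aligned}
P_j(w,b)&=\tau_j\langle v_j,b_j-b\rangle-\langle w_j,w-w_j\rangle,\\
Q_j(w,b)&=h_j-\langle v_j,b_j-b\rangle-\langle w_j+u_j,w-w_j\rangle.
\end{aligned}
$$
Expanding the square gives
$$f(x)+P_j(x)=f(\xi_j)+\Gamma_j(x),\qquad \Gamma_j(x):=\tfrac12\|w-w_j\|^2+\tau_j\langle v_j,b_j-b\rangle.\tag{5}$$
Consequently
$$\mu_j:=\min_{\mathcal K}(f+P_j)=f(\xi_j)-\tau_j\big(\|v_j\|-\langle v_j,b_j\rangle\big)\ge0.\tag{6}$$

The stages, together with a final point $\xi_{J+1}\in\mathcal K$, form a **ladder** if
$$P_i(\xi_j)\le0\quad\text{and}\quad Q_i(\xi_j)\le0\qquad(1\le i<j\le J+1),\tag{L1}$$
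$$1+\sum_{i<j}\omega_i\big(f(\xi_j)-\mu_i\big)\le\tfrac14\,\omega_j\tau_jh_j\qquad(1\le j\le J).\tag{L2}$$
Condition (L1) keeps the constraints jointly feasible. Condition (L2) makes each stage long enough to exhaust the credit earned in earlier stages. The *length* of the ladder is $\Lambda=\sum_j\omega_j$, and its *value* is $\sum_jh_j^2$.

**Lemma 4.** *Suppose that a ladder has length $\Lambda$, that $R\ge1$, and that $T/R\ge10^4\Lambda^3$. If a randomized learner has $\mathbb E\,\mathrm{Regret}_T\le R$ on every margin instance, then on some margin instance*
$$\mathbb E\,\mathrm{CCV}_{T,2}\ge\frac1{784}\sum_jh_j^2.$$

It remains to build short ladders of large value. Moving $w$ a distance $h$ in a fresh direction costs only $h^2/2$ in loss. In both constructions, one such move satisfies many earlier tests at once. For $k=1$ these tests belong to different scales. For $k\ge2$ they cut different caps from the ball of $b$.

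**Lemma 5.** *Let $k=1$. For every integer $d\ge1$ and every $p\ge1+32^d$, there is a ladder of value at least $(d+1)/96$ with $\log\Lambda=O(d\,32^d)$.*

**Lemma 6.** *Let $k\ge2$. For every integer $\nu\ge2$ and every $p\ge1+64k^2\nu^4$, there is a ladder of value $\nu^{k-1}$ with $\log\Lambda=O_k(\nu^{k+3})$.*

## 6 Analysis of LAMP

**Guarantees.** The first theorem is stated in the original units.

**Theorem 1 (Upper bound).** *Under Assumptions 1–3, for $1\le R\le T/3$, LAMP satisfies*
$$\mathrm{Regret}_T\le4R\max\{LD,mD^2\},\qquad \mathrm{CCV}_{T,2}\le C\,L^2D^2\,\psi_k\big(\log(T/R)\big),$$
*where $C$ depends only on $k$ and $L/(mD)$.*

*Proof.* The penalty bound follows from (4) and Lemma 3.

For the regret, use normalized units. Since $y_{t-1}\in A_{t-1}$,
$$f(x_t)\le F_{t-1}(y_{t-1})\le\ell_{t-1}+\varepsilon_{t-1}.$$
The update of the tolerance gives
$$\varepsilon_{t-1}\le(t+R)\varepsilon_{t-1}-(t+R+1)\varepsilon_t+(t+R+1)\delta_t.$$
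Sum over $t$, using $\varepsilon_0\le1$, $\sum_t\delta_t\le H$ and $\sum_tt\delta_t=\sum_t(\ell_T-\ell_{t-1})$. This gives
$$\sum_t\varepsilon_{t-1}\le(R+1)(1+H)+\sum_t(\ell_T-\ell_{t-1}).$$
Hence $\sum_tf(x_t)-T\ell_T\le4RH$. Multiplying by $mD^2$ restores the units. ∎

**Optimality.** The second theorem shows that the rate cannot be improved.

**Theorem 2 (Lower bound).** *For each $k\ge1$ there are $c_k,N_k>0$ with the following property. Let $R\ge1$, $N=\log(T/R)\ge N_k$ and $p\ge N$. If a randomized learner has $\mathbb E\,\mathrm{Regret}_T\le R$ on every margin instance in $\mathbb R^p\times\mathbb R^k$, then on one of them*
$$\mathbb E\,\mathrm{CCV}_{T,2}\ge c_k\,\psi_k(N).$$

*Proof.* Lemma 4 applies whenever $3\log\Lambda+\log10^4\le N$.

For $k=1$, use Lemma 5 with $d=\lfloor\frac12\log_{32}N\rfloor$. Then $\log\Lambda=O(\sqrt N\log N)$, the dimension needed is at most $1+\sqrt N$, and the value is $\Omega(\log N)$.

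For $k\ge2$, use Lemma 6 with $\nu=\lfloor cN^{1/(k+3)}\rfloor$, where $c=c(k)$ is small enough that $\log\Lambda\le N/4$. The dimension needed is $O_k(N^{4/5})$, and the value is $\Omega_k(N^{(k-1)/(k+3)})$.

In both cases all the requirements hold once $N$ is large. ∎

Thus, for $196\le R\le e^{-N_k}T$ and $p\ge\log(T/R)$, the least worst-case penalty compatible with regret $R$ on margin instances is $\Theta_k(\psi_k(\log(T/R)))$. The upper bound comes from running LAMP with parameter $R/196$. For $k=0$, repeating $1-\langle a,x\rangle$ with $a=\pm e_1$ chosen at random forces expected penalty at least $1$ in the first round. The rate there is $\Theta(1)$.

CLASP misses these rates even when $k=0$. Take $\mathcal K=[0,1]$ and $f(w)=w^2/2$. Let $g_t(w)=1-w$ when $t$ is a power of two, and $g_t=0$ otherwise. With its prescribed steps $1/t$, CLASP has $x_{2^i+1}=1$ and then $x_{2^{i+1}}=2^i/(2^{i+1}-1)\le2/3$, for each $i\ge1$. Its penalty is therefore $\Omega(\log T)$.

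## 7 Extensions

**A known safe action.** Both ladders end at a point $\xi_{J+1}=(w_{J+1},0)$ with $\|w_{J+1}\|\le2.7$ and $\langle w_j,w_{J+1}-w_j\rangle\ge0$ for all $j$. This point satisfies every constraint used in the proof of Lemma 4. Hence $1.1\,\xi_{J+1}$ lies in $\mathcal K$ and satisfies $g_t\le-0.1$ throughout. It depends only on $k$, $T$ and $R$, so it can be announced before play. Theorem 2 therefore holds under Slater's condition, with a known Slater point.

**Random losses.** Let the $f_t$ be identically distributed, convex and $L$-Lipschitz, with each $f_t$ independent of everything before round $t$. Suppose their *unknown* mean $f$ has the convexity property of Assumption 2. Then the penalty $O(\psi_k(\log T))$ is achievable surely, with expected regret $O(\sqrt{(p+k)T\log T})$.

To prove this, rescale as in Section 2 and subtract constants so that $f_t(0)=0$. Let $\bar f_t$ be the average of $f_1,\dots,f_t$. Apply Hoeffding's inequality on a $1/T$-net of $\mathcal K$. With probability at least $1-1/T$,
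$$\sup_{\mathcal K}|\bar f_t-f|\le\eta_t:=C_0H\sqrt{(p+k)\log T/t}\qquad\text{for all }t\le T,\tag{7}$$
where $C_0$ is an absolute constant.

Call a function $\phi$ admissible if it is $H$-Lipschitz on $\mathcal K$, vanishes at $0$, and $\phi-\frac12\|w\|^2$ is convex. Start from $\phi_0=\frac12\|w\|^2-2H$. After round $t$, choose an admissible $\hat f_t$ uniformly within $\eta_t$ of $\bar f_t$, and set $\phi_t=\max\{\phi_{t-1},\hat f_t-2\eta_t\}$. If there is no such function, set $\phi_t=\phi_{t-1}$. Run LAMP with $R=1$, using $\phi_t$ in the definitions of $\ell_t$, $F_t$ and $X_t$.

The $\phi_t$ are nondecreasing in $t$, take values in $[-2H,H]$, and have $\phi_t-\frac12\|w\|^2$ convex. So the proof of Lemma 1 applies, after a shift and with $3H$ in place of $H$. Lemmas 2 and 3 use the loss only through Lemma 1, which gives the penalty bound. The proof of Theorem 1 gives
$$\sum_t\phi_{t-1}(x_t)\le T\min_{S_T}\phi_T+12H.$$
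On the event (7), $f$ is itself a valid choice of $\hat f_t$, and $f-4\eta_t\le\phi_t\le f$ for $t\ge1$. Hence
$$\sum_tf(x_t)-\min_{S_T}\sum_tf_t\le15H+4\sum_t\eta_t+T\eta_T.$$
Off that event, the left side is at most $2HT$. Since $\mathbb Ef_t(x_t)=\mathbb Ef(x_t)$, the regret bound follows.

**A plain intercept.** Let $f=\frac12\|w\|^2$ and $\mathcal K=W\times I$, where $W$ is compact, convex and contains $0$, and $I$ is a compact interval. Suppose every constraint has the form $1\pm(\langle a_t,w\rangle-b)\le0$ with $\|a_t\|\le L$. Then nonpositive regret and a bounded penalty are compatible. Ishibashi et al. (2008) study online maximum-margin learning with such a bias term.

In round $t+1$, play a minimizer $(w^t,b^t)$ of $f$ over $S_t$, with $b^t$ as close as possible to $b^{t-1}$. By (1), $\sum_t\|w^t-w^{t-1}\|^2\le D^2$.

For given $w$, the feasible values of $b$ lie between two $L$-Lipschitz functions of $w$. If $w^{t-1}\ne0$, these functions agree at $w^{t-1}$, since otherwise $w^{t-1}$ could be shrunk. In that case $|b^t-b^{t-1}|\le L\|w^t-w^{t-1}\|$.

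While $w^t=0$, the $b^t$ are successive projections onto nested intervals, so their squared steps sum to at most $D^2$. The one transitional round adds at most $D^2$. The total squared movement is therefore bounded, and so is the penalty.

## 8 Conclusions

For a fixed loss, the optimal dimension-free squared penalty is governed by the number $k$ of unregularized coordinates. It is bounded for $k=0$ and doubly logarithmic for $k=1$. For larger $k$ it is a power of $\log T$ whose exponent increases to $1$. Two questions remain open here. One is the exact dependence on $p$ when $p$ is too small for our ladders. The other is whether the same rates can be reached with as little memory as CLASP uses.

## References

- H. Balasundaram, K. K. Mahendran and R. Vaze (2026a). Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization. arXiv:2603.20671.
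- H. Balasundaram, K. K. Mahendran and R. Vaze (2026b). Lower bound on the cumulative constraint violation for the OGD+Projection algorithm for constrained online convex optimization (COCO). arXiv:2607.10808.
- S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke (2020). Chasing nested convex bodies nearly optimally. *SODA*.
- R. N. Ferreira, J. Xavier and C. Soares (2026). CLASP: An online learning algorithm for convex losses and squared penalties. arXiv:2601.16072.
- B. Grünbaum (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10.
- K. Ishibashi, K. Hatano and M. Takeda (2008). Online learning of approximate maximum $p$-norm margin classifiers with bias. *COLT*.
- K. Krishna M., H. Balasundaram and R. Vaze (2026). Convex optimization with nested evolving feasible sets. arXiv:2605.07386.
- Y. Li and P. M. Long (1999). The relaxed online maximum margin algorithm. *NIPS* 12.
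- F. Nazarov, S. Treil and A. Volberg (2003). The $Tb$-theorem on non-homogeneous spaces. *Acta Math.* 190.
- D. Sarkar and A. Chakrabartty (2026). Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074.
- D. Sarkar and A. Sinha (2026). Improved guarantees for constrained online convex optimization via self-contraction. Preprint.
- A. Sinha and R. Vaze (2024). Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*.
- A. J. Smola, T. Frieß and B. Schölkopf (1999). Semiparametric support vector and linear programming machines. *NIPS* 11.

## A Appendix

### A.1 Proof of Lemma 1

The function $F_t$ is a partial minimum of a jointly convex function, so it is convex. It is nondecreasing in $t$ because the sets $S_t$ shrink.

Write $X_t(y)=(w,b)$. The quadratic $z\mapsto f(w,b)+\frac12\|b-z\|^2$ lies above $F_t$ and touches it at $y$. So the only subgradient of $F_t$ at $y$ is $y-b$, and $F_t$ is differentiable there.

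The first inequality in (3) now follows from $\|b\|\le1$, and the second from $f(w,b)\ge\ell_t$. The third follows by substituting a minimizer of $f$ into the definition of $F_t$. In particular, $\min F_t=F_t(b_t^*)=\ell_t$.

Since $X_t(y)\in S_{t-1}$, inequality (1) gives
$$F_t(y)\ge F_{t-1}(y)+\tfrac12\|X_t(y)-X_{t-1}(y)\|^2.$$
Take $y=y_{t-1}$. Then $X_{t-1}(y)=x_t$ and $g_t(X_t(y))\le0$. As $g_t$ is $LD$-Lipschitz, (4) follows. ∎

### A.2 Proof of Lemma 2

Assume $k\ge1$. Since $T/R\ge3$,
$$\prod_{t=1}^T\rho_t=\frac{R(R+1)}{(T+R)(T+R+1)}\ge(1+T/R)^{-2}\ge e^{-4N}.$$
We have $\varepsilon_t\ge\rho_t\varepsilon_{t-1}$, and so $e^{-5N}\le\varepsilon_t\le1$. By (3), each $A_t$ lies in the ball of radius $3$ about the origin, and contains a ball of radius $\sqrt{2\varepsilon_t}$. Therefore
$$|A_t|\ge e^{-4kN}|A_0|.\tag{8}$$

Whichever term attains the minimum defining $\varepsilon_t$,
$$\rho_t\varepsilon_{t-1}\Big(1+\frac{\delta_t}{\varepsilon_{t-1}}\Big)\le\rho_t\varepsilon_{t-1}+\delta_t\le\varepsilon_t(1+N\delta_t).$$
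Take logarithms and sum, using $\varepsilon_T\le\varepsilon_0$:
$$\sum_{t=1}^T\log\Big(1+\frac{\delta_t}{\varepsilon_{t-1}}\Big)\le4N+NH\le5HN.\tag{9}$$

Let $s<t$ be consecutive times at which the anchor is set to a centroid, counting time $0$. Put $\kappa=1+2(\ell_t-\ell_s)/\varepsilon_s$. For $i\ge s$ we have $\varepsilon_i\le\varepsilon_s+\ell_i-\ell_s$. By monotonicity and then convexity,
$$A_t\subset\{F_s\le\ell_s+\kappa\varepsilon_s\}\subset b_s^*+\kappa(A_s-b_s^*).$$
The last set also contains $A_s$.

The centroid of $A_s$ lies outside $A_t$, so some closed halfspace contains that centroid and misses $A_t$. Grünbaum's inequality gives
$$|A_t|\le(\kappa^k-1/e)|A_s|\le(1-1/e)\,\kappa^{2k}|A_s|.$$
The second step uses $(1-c)u^2-u+c=(u-1)((1-c)u-c)\ge0$, for $u\ge1$ and $c=1/e$. Also,
$$\sqrt\kappa\le1+\frac{\ell_t-\ell_s}{\varepsilon_s}=\prod_{i=s+1}^t\Big(1+\frac{\delta_i}{\varepsilon_s+\ell_{i-1}-\ell_s}\Big)\le\prod_{i=s+1}^t\Big(1+\frac{\delta_i}{\varepsilon_{i-1}}\Big).$$

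Suppose the anchor moves $J$ times. Multiplying the volume estimates and applying (8) and (9), we get
$$e^{-4kN}\le(1-1/e)^Je^{20kHN}.$$
Hence $J\le60kHN$. ∎

### A.3 Proof of Lemma 3

For $k=0$ the sum equals $\ell_T-\ell_0\le H$. Let $k\ge1$. Below, $c$ and $C$ are positive constants depending only on $k$ and $H$.

Let $0=t_0<\dots<t_J=T$ consist of $0$, $T$ and the times at which the anchor moves. By Lemma 2, $J\le CN$. The sum in the lemma equals $\sum_j\Delta_j$, where
$$\Delta_j=F_{t_j}(y_{t_{j-1}})-F_{t_{j-1}}(y_{t_{j-1}}).$$
Anchors have norm at most $3$, so (3) gives $\Delta_j\le H+8$.

Set $\theta=8N^{-4/(k+3)}\ge8/N$. The terms with $\Delta_j<\theta$ contribute at most $CN\theta\le C\psi_k(N)$. Call the remaining indices *large*.

**A family of potentials.** For $r>0$, define
$$F^{[r]}(a)=\min_z\Big\{F(z)+\tfrac r2\|z-a\|^2\Big\},\qquad \Psi_r(t)=\int_{\|a\|\le5}F_t^{[r]}(a)\,da.$$
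These play the part that mean width plays in Bubeck et al. (2020). Each $\Psi_r$ is nondecreasing in $t$. On the domain of integration, $0\le F_t^{[r]}\le F_t\le H+18$. So $0\le\Psi_r\le C$, uniformly in $r$.

**Each large index raises one potential.** Fix a large $j$. Abbreviate $F=F_{t_{j-1}}$, $G=F_{t_j}$, $y=y_{t_{j-1}}$, $\Delta=\Delta_j$ and $q=\nabla G(y)$.

We have $F(y)\le\min F+1/N$ and $1/N\le\Delta/8$. So, for all $z$,
$$G(z)\ge F(y)-\Delta/8\qquad\text{and}\qquad G(z)\ge F(y)+\Delta+\langle q,z-y\rangle.\tag{10}$$
The first bound and (3) give $\|q\|\le\frac32\sqrt\Delta$. Let $r=r_j$ be the integer power of two with $r/2<\max\{\|q\|,\Delta\}\le r$. Then
$$\theta\le\Delta\le r\le C\sqrt\Delta.\tag{11}$$

For $s\in[\frac12,1]$, combine the two bounds in (10) with weights $1-s$ and $s$:
$$G(z)\ge F(y)+\tfrac38\Delta+s\langle q,z-y\rangle.$$
Add $\frac r2\|z-a\|^2$ and minimize over $z$. Then use $F^{[r]}(a)\le F(y)+\frac r2\|y-a\|^2$. The result is
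$$G^{[r]}(a)-F^{[r]}(a)\ge\tfrac38\Delta-\tfrac r2\|a-y-sq/r\|^2.$$
So the left side is at least $\Delta/4$ whenever $a$ lies within distance $\varrho=\frac12\sqrt{\Delta/r}\le\frac12$ of the segment $\{y+sq/r:\frac12\le s\le1\}$.

This neighborhood lies in the ball of radius $5$, and its volume is at least $c\varrho^{k-1}$. Indeed, if $\|q\|>r/2$, the segment is longer than $1/4$. Otherwise $\Delta>r/2$, and then $\varrho>1/3$. Consequently
$$\Psi_r(t_j)-\Psi_r(t_{j-1})\ge c\,\Delta\,(\Delta/r)^{(k-1)/2}.$$

**Summation.** By (11), $r_j/\Delta_j\le C\min\{r_j/\theta,1/r_j\}$. Since $\Psi_r$ is monotone and bounded, for each $r$ we get
$$\sum_{j\text{ large}:\ r_j=r}\Delta_j\le C\min\{r/\theta,\ 1/r\}^{(k-1)/2}.$$
Only powers of two in $[\theta,C]$ occur. For $k=1$ there are at most $C(1+\log N)$ of them, and each contributes at most $C$. For $k\ge2$ the bounds form two geometric series that meet at $r=\sqrt\theta$. Their total is at most $C\theta^{-(k-1)/4}\le CN^{(k-1)/(k+3)}$. ∎

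### A.4 Proof of Lemma 4

**The constraints.** Let $P_j^0(w,b)=-\langle w_j,w-w_j\rangle$. Since $2\le\|w_j\|\le3$, the values at the origin satisfy
$$P_j^0(0)\in[4,9],\qquad P_j(0)\in[3,10],$$
$$Q_j(0)=h_j-\langle v_j,b_j\rangle+\|w_j\|^2+\langle u_j,w_j\rangle\in[1,14].$$
All three functions have gradients of norm at most $5$. If $G$ is any of them, $g=G/G(0)$ therefore has the form (2), and $G^+\le14g^+$. By *presenting* $G$ we mean revealing this $g$.

**The sequences.** Put $B=\lfloor T/\Lambda\rfloor$. Draw $\sigma_j$ uniformly from $\{1,\dots,B\omega_j\}$, independently of each other and of the learner.

In the *main sequence*, stage $j$ presents $P_j$ for $\sigma_j-1$ rounds and then $Q_j$ once. After stage $J$, the test $Q_J$ is repeated until round $T$. By (L1), $\xi_{J+1}$ is feasible.

The *$j$-th auxiliary sequence* has the same first $j-1$ stages. It then presents $P_j$ for a *window* of $B\omega_j$ rounds, and $P_j^0$ in all later rounds. By (L1), $\xi_j$ is feasible.

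All stages and windows fit in the horizon, because $B\Lambda\le T$. We may assume that the expected penalty is at most $\Lambda$ on every realization of these sequences. Otherwise we are done, since $\Lambda\ge J\ge\sum_jh_j^2$.

**The learner must follow the lure.** Consider the $j$-th auxiliary sequence, and let $G_t$ be the function presented in round $t$. The regret guarantee and the Cauchy–Schwarz inequality give
$$\mathbb E\sum_{t=1}^T\big[f(x_t)-f(\xi_j)+G_t^+(x_t)\big]\le R+14\sqrt{T\Lambda}.$$
By (5) and (6), the bracket is at least:

- $\mu_i-f(\xi_j)$ in a lure round of stage $i<j$, and this number is nonpositive by (L1);
- $-5$ in each of the at most $\Lambda$ test rounds;
- $\Gamma_j(x_t)$ in the window;
- $0$ after the window.

The hypothesis $T\ge10^4R\Lambda^3$ implies $R+14\sqrt{T\Lambda}+5\Lambda\le0.15\,T/\Lambda\le B$. So, by (L2),
$$\mathbb E\sum_{t\in\text{window}}\Gamma_j(x_t)\le B+B\sum_{i<j}\omega_i\big(f(\xi_j)-\mu_i\big)\le\tfrac14B\omega_j\tau_jh_j.$$

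Let $\bar x=(\bar w,\bar b)\in\mathcal K$ be the expectation of the average action in the window. Jensen's inequality gives $\Gamma_j(\bar x)\le\tau_jh_j/4$. It follows that
$$\langle v_j,b_j-\bar b\rangle\le h_j/4,\qquad \|\bar w-w_j\|^2\le2\tau_j\big(\tfrac14+2\big)\le(h_j/16)^2.$$
As $\|w_j+u_j\|\le4$, we conclude that $Q_j(\bar x)\ge h_j/2$.

**The learner fails the test.** Condition on $\sigma_1,\dots,\sigma_{j-1}$ and on $\sigma_j=s$. The main sequence agrees with the $j$-th auxiliary sequence before the $j$-th test round. The action in that round therefore has the law of the $s$-th action of the window.

Since $\sigma_j$ is uniform, the unconditional mean of this action is $\bar x$. By Jensen's inequality, the expected penalty of that round is at least $(h_j/28)^2$. Sum over $j$, and fix a realization of $(\sigma_j)$ on which the expected penalty is at least its average. ∎

### A.5 Proof of Lemma 5

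Inside $\mathbb R^p$, fix a unit vector $e_0$ and an orthogonal subspace of dimension $32^d$. Identify this subspace with the functions in $L^2[0,1)$ that are constant on each cell of the grid of mesh $32^{-d}$.

**Good intervals.** An interval of depth $n\in\{0,\dots,d\}$ is a set $[s,s+\lambda)\subset[0,1)$ with $\lambda=32^{-n}$ and $s\in\lambda\mathbb Z$. Call it *good* if, for each $r=0,\dots,n$, the first multiple of $32^r\lambda$ strictly greater than $s$ is at least $s+8^r\lambda$.

The condition always holds for $r=0$. For $r\ge1$ it fails for a fraction $(8^r-1)/32^r<4^{-r}$ of the intervals of depth $n$. So at every depth the good intervals have total length at least $2/3$.

List all good intervals by increasing left endpoint, breaking ties by increasing depth. There are $J\le2\cdot32^d$ of them. Let the $j$-th have left endpoint $s_j$, depth $n_j$ and length $\lambda_j$.

**The stages.** Put $\tau=32^{-d-4}$ and $M=40/\tau^2$, and define
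$$h_j=\frac{\sqrt{\lambda_j}}8,\qquad b_j=2^{-n_j},\qquad v_j=2^{n_j+1}h_j,\qquad \tau_j=\tau,\qquad\omega_j=M^j,$$
$$w_j=(2+j\tau)e_0+\mathbf 1_{[0,s_j)},\qquad u_j=\frac1{4\sqrt{\lambda_j}}\sum_{r=0}^{n_j}4^{-r}\,\mathbf 1_{[s_j,\ s_j+8^r\lambda_j)}.$$
For the final point, take $s_{J+1}=1$ in the formula for $w_{J+1}$, and $b_{J+1}=0$.

Goodness with $r=n_j$ shows that $u_j$ is supported in $[0,1)$. We have $\|u_j\|\le\frac14\sum_{r\ge0}2^{-r/2}<1$. Also $0<v_j\le1$, $\tau\le h_j^2/2000$, and $4\le\|w_j\|^2\le2.5^2+1$.

**Condition (L1).** Let $i<j$. Then
$$\langle w_i,w_j-w_i\rangle=(2+i\tau)(j-i)\tau\ge2\tau,$$
so $P_i(\xi_j)\le0$. Since $v_ib_i=2h_i$,
$$Q_i(\xi_j)\le-h_i+v_ib_j-\langle u_i,\mathbf 1_{[s_i,s_j)}\rangle,$$
and the inner product is nonnegative.

If $j=J+1$ or $n_j>n_i$, then $v_ib_j\le h_i$, and so $Q_i(\xi_j)\le0$.

Otherwise let $r=n_i-n_j\ge0$. The ordering forces $s_j>s_i$, and $s_j$ is a multiple of $32^r\lambda_i$. Since interval $i$ is good, $s_j\ge s_i+8^r\lambda_i$. Keeping only the $r$-th term of $u_i$, we obtain
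$$\langle u_i,\mathbf 1_{[s_i,s_j)}\rangle\ge\frac{4^{-r}8^r\lambda_i}{4\sqrt{\lambda_i}}=2^{r+1}h_i=v_ib_j.$$
Again $Q_i(\xi_j)\le0$.

**Condition (L2).** We have $f(\xi_j)-\mu_i\le5$ and $h_j\ge\tau$. So the left side of (L2) is at most
$$5\sum_{i=0}^{j-1}M^i\le10M^{j-1}=\tfrac14M^j\tau^2\le\tfrac14\omega_j\tau_jh_j.$$

Finally, $\log\Lambda\le\log(2M^J)=O(d\,32^d)$. The value is $\frac1{64}\sum_j\lambda_j\ge(d+1)/96$. ∎

### A.6 Proof of Lemma 6

**A walk on the sphere.** Put $h=1/(8k\nu^2)$ and $M=\nu^{k-1}$. The grid $\sqrt{2h}\,\{0,\dots,\nu-1\}^{k-1}$ lies in the ball of radius $1/2$. Order its $M$ points in a snake pattern, so that consecutive points are neighbors.

Lift them to unit vectors $c_1,\dots,c_M\in\mathbb R^k$ by the map $z\mapsto(z,\sqrt{1-\|z\|^2})$. On that ball, the map multiplies distances by a factor between $1$ and $2/\sqrt3$. Hence
$$h\le1-\langle c_a,c_{a'}\rangle\le2h(a-a')^2\qquad(a\ne a').\tag{12}$$

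**The stages.** Take orthonormal vectors $e_0,\dots,e_{h^{-2}}$ in $\mathbb R^p$. Put $\tau=h^2/2000$ and $Z=\lceil200\cdot100^M/(\tau h)\rceil$. The stages are the pairs $j=(l,a)$ with $1\le l\le h^{-2}$ and $1\le a\le M$, in lexicographic order. We call $l$ the *layer*. Define
$$h_j=h,\qquad b_j=v_j=c_a,\qquad u_j=e_l,\qquad \tau_j=4^{a-M}\tau,\qquad \omega_j=Z^l\,25^a,$$
$$\zeta_j=2(l-1)\tau+h\tau_j,\qquad w_j=(2+\zeta_j)e_0+h(e_1+\dots+e_{l-1}).$$
For the final point, use the pair $(h^{-2}+1,1)$ in the formula for $w$, and take $b=0$.

All $\zeta_j$ lie in $[0,\frac12]$, so $4\le\|w_j\|^2\le2.5^2+1$. By (6), $\mu_j=f(\xi_j)$.

**Condition (L1).** Let $i=(l,a)$ precede $j=(l',a')$. Then
$$\langle w_i,w_j-w_i\rangle\ge2(\zeta_j-\zeta_i)\ge0.$$

If $l'=l$, put $r=a'-a\ge1$. By (12),
$$P_i(\xi_j)\le2hr^2\tau_i-2h(4^r-1)\tau_i\le0,\qquad Q_i(\xi_j)\le h-(1-\langle c_a,c_{a'}\rangle)\le0.$$

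If $l'>l$, then $\zeta_j-\zeta_i\ge\tau$, so $P_i(\xi_j)\le2\tau_i-2\tau\le0$. Also $\langle u_i,w_j-w_i\rangle=h$ and $\langle v_i,b_i-b_j\rangle\ge0$, so $Q_i(\xi_j)\le0$.

**Condition (L2).** Fix $j=(l,a)$. For an earlier stage $i$ in the same layer,
$$f(\xi_j)-\mu_i\le3(\zeta_j-\zeta_i)\le3h\tau_j.$$
The numbers $\omega_i$ of these stages sum to at most $\omega_j/24$. So they contribute at most $\omega_j\tau_jh/8$.

The earlier layers and the constant $1$ contribute at most
$$1+5\cdot2Z^{l-1}\cdot2\cdot25^M\le21\,Z^{l-1}25^M\le\tfrac18Z^l4^{-M}\tau h\le\tfrac18\omega_j\tau_jh.$$
This proves (L2).

There are $Mh^{-2}$ stages, so the value is $M=\nu^{k-1}$. The length satisfies $\Lambda\le4\cdot25^MZ^{h^{-2}}$. Since $k\ge2$, we obtain
$$\log\Lambda=O\big(h^{-2}(M+\log(1/h))\big)=O_k(\nu^{k+3}).\qquad∎$$
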